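# Near-Bayes-Optimal Constrained Optimization of Noisy and Expensive Hybrid Models using Multiscale Quantile Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid model composes known white-box functions with an expensive black-box function. This paper asks whether one efficient algorithm can exploit every white box nearly as well as the Bayes-optimal policy designed for it. We show that it can when the black box has a Matérn-type Gaussian process prior of any smoothness, in any fixed dimension. The proposed Multiscale Upper Quantile Bound (MUQB) method extends the quantile bound of Lu and Paulson from points to regions through a recursion over spatial scales. Given a reference budget $T$, it runs in polynomial time and uses $T/\delta$ evaluations, up to a polylogarithmic factor, in logarithmically many batches. Without noise, its design is at least as good as that of any given adaptive $T$-evaluation policy, on the same sample path, with probability $1-2\delta$. The objective and constraint functions need only be measurable. With noise, a corresponding statement holds for the values that the two policies can guarantee. For Lipschitz models it holds for the designs themselves, up to $\sigma/\sqrt T$ and a discretization error, on continuous domains. We also show that pointwise quantile and expected improvement rules can need exponentially more evaluations than the optimal policy. Under a standard complexity hypothesis, our guarantee is impossible for arbitrary covariance matrices.

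**Keywords:** Constrained Bayesian optimization; Hybrid modeling; Quantile functions; Bayes-optimal policies; Approximation algorithms

## 1. Introduction

Many design problems are only partly unknown. The profit of a reactor is a known function of outlet concentrations that must be measured. The calibration error of a simulator is a known function of outputs that take hours to compute. In such problems the objective and constraints have the form $g_i(x,h(x))$, where $g_i$ is cheap and known and $h$ is expensive and unknown.

Grey-box Bayesian optimization (BO) places a Gaussian process (GP) prior on $h$ and propagates the posterior through the $g_i$. Astudillo and Frazier [1] did so for expected improvement, and the COBALT method [2] added constraints. Lu and Paulson [3] then introduced the constrained upper quantile bound (CUQB) method, which extends GP-UCB [4] by using quantiles of the composite posterior. They proved sublinear regret and constraint violation for Lipschitz $g_i$. Related bounds exist for nested and cascaded models [5, 6].

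Experiments show gains of several orders of magnitude over black-box BO, and the size of the gain depends strongly on the outer function [1, 3, 7]. The bounds in [3, 5], however, see the white box only through Lipschitz constants and have the same form as black-box bounds. They leave open whether a method makes good use of the structure it is given. No single convergence rate can settle this, because each white box has its own best achievable performance. The natural benchmark is the *Bayes-optimal policy* for the problem at hand, which is defined by a dynamic program over all possible data sets. How close efficient methods come to it is a recognized open question in BO [8].

Work on this benchmark falls into two groups. Lookahead methods approximate the dynamic program directly, at a cost that grows exponentially with the number of stages planned [9]. Index methods solve simpler models exactly. Weitzman's rule is optimal for independent alternatives [10], and extensions are optimal when information is revealed along the branches of a tree [11, 12, 13]. Xie et al. [14] turn Weitzman's index into a BO acquisition function, but their optimality statements require independence. A GP is not a tree: a policy may evaluate anywhere, and each evaluation carries information about all locations at all scales.

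In this paper we construct a polynomial-time policy, MUQB, that competes with the Bayes-optimal policy for every white box, at a polylogarithmic overhead in evaluations (Theorem 1). The guarantee applies at every budget, including budgets far too small to locate the optimum. Every convergence rate that any method attains on a noise-free hybrid model with such a prior therefore transfers to MUQB, up to this overhead. We know of no earlier guarantee of this kind for composite functions. We also show that CUQB and COBALT do not have this property (Proposition 1) and that some assumption on the kernel is necessary (Proposition 2).

Several ingredients are borrowed. Empirical composite quantiles and recommendation by a lower quantile come from [3]. Backward recursions that charge a price for each inspection are standard in tree search [11, 12, 15]. The near-sufficiency of nearby data in kriging is known as the screening effect [16]. Our contribution is to show that one such recursion, on a state space of fixed dimension, both bounds every adaptive policy for the actual GP and is attained by a beam search. The exponents depend on the dimensions and have not been optimized, so the result is theoretical and we report no experiments.

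Section 2 states the problem and the limitation of pointwise rules. Section 3 presents MUQB, Section 4 analyzes it, and Section 5 concludes. All proofs are in the appendices.

## 2. Constrained Optimization of Composite Functions

### 2.1. Problem formulation

Following [3], we consider

$$
\max_{x\in\mathcal X}\ g_0(x,h(x))\quad\text{subject to}\quad g_i(x,h(x))\ge 0,\quad i=1,\dots,n, \tag{1}
$$

where $\mathcal X\subset\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^m$ is drawn from a known GP prior of smoothness $\nu>0$. An evaluation at $x$ returns $h(x)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, with $\sigma\ge0$ known.

We merge the objective and constraints into one function. Let $G(x,y)=g_0(x,y)$ if $g_i(x,y)\ge0$ for all $i\ge1$, and $G(x,y)=-\infty$ otherwise. Problem (1) is then to maximize $f(x)=G(x,h(x))$.

A *policy* $\pi$ with budget $T$ chooses evaluation points $x_1,\dots,x_T\in\mathbb R^d$ adaptively, possibly at random, and returns a design $x^\pi\in\mathcal X$. It knows the prior and the $g_i$, and its computation is unrestricted.

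### 2.2. The CUQB algorithm

At each iteration, CUQB computes an upper posterior quantile of every $g_i(x,h(x))$. It evaluates the point that maximizes the objective quantile among those whose constraint quantiles are nonnegative. At the end it recommends an evaluated point using lower quantiles. COBALT is based instead on the expected feasible improvement. Both methods score $x$ through the posterior law of $h(x)$ alone.

### 2.3. A limitation of pointwise acquisition functions

A region may almost certainly contain a good design that is easy to find, even though each of its points is unlikely to be good. Root finding is the basic example. A pointwise score cannot detect this.

**Proposition 1.** *Let $d=m=1$, $n=0$ and $\sigma=0$, and let the kernel be $e^{-|x-x'|}$. For every large integer $H$ there is an instance with $\mathcal X\subset H^{-19}\mathbb Z\cap[0,4]$ for which each of the following holds with probability $1-O(1/H)$.*

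1. *The optimal value is $1$, and a policy with $O(\log H)$ evaluations attains it.*
2. *CUQB, with exact quantiles at any probability levels, finds no value above $1/2$ in $H$ iterations after any nonadaptive initial design of at most $H$ points of $\mathcal X$. The same is true of COBALT.*

By Corollary 1 below, MUQB solves these instances with any fixed confidence using a number of evaluations polynomial in $\log H$.

## 3. Proposed Multiscale Upper Quantile Bound (MUQB) Method

The method takes a finite set $\mathcal X$, a reference budget $T$ and a level $\delta\in(0,1)$. Let $\Delta$ be the smallest $\ell_\infty$ distance between points of $\mathcal X$. We measure the size of the problem by

$$
N=\max\{9,\ |\mathcal X|,\ T,\ 1/\delta,\ 1/\Delta,\ 1/\sigma\},
$$

omitting the last entry when $\sigma=0$. For constants $A_0,A_1,A_2$ fixed in Section 4.2, set

$$
b=\lceil(\log N)^{A_2}\rceil,\quad \eta=b^{-A_0},\quad \varepsilon=\eta^{1/4},\quad W=b^{A_1},\quad \lambda=\frac{\delta}{TW},\quad L=\Big\lceil\frac{b}{(\varepsilon\lambda)^2}\Big\rceil .
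$$

Level $k$ has length scale $r_k=b^{-k}$ and cost $\kappa_k=1+\sigma^2r_k^{-2\nu}$. Let $K\ge0$ be the least integer such that $r_K\le\Delta$ and, if $\sigma>0$, also $\lambda\kappa_K\ge1$. Finally, put $\alpha=\delta/(4(K+1))$.

### 3.1. Cells and local polynomial models

For $0\le k\le K$, a *cell* of level $k$ is a nonempty intersection of $\mathcal X$ with a cube $r_{k+2}(\ell+[0,1)^d)$, $\ell\in\mathbb Z^d$. Cells of different levels count as different. They form a forest under inclusion, and cells of level $K$ are single points. Each cell $v$ has a level $k(v)$ and a fixed anchor $x_v\in v$.

Let $p=\lceil\nu\rceil-1$, and let $P_x$ be the Taylor polynomial of $h$ at $x$ of degree $p$, formed from mean-square derivatives. The *$(k,x)$-coordinates* of an $\mathbb R^m$-valued polynomial $z$ of degree at most $p$ are

$$
r_k^{|\gamma|-\nu}\,\partial^\gamma z(x),\qquad |\gamma|\le p .
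$$

We write $|z|_{k,x}$ for their Euclidean norm, and use the subscript $v$ for $(k(v),x_v)$. The *states* of a level-$k$ cell $v$ are the polynomials whose $v$-coordinates lie in $\eta\mathbb Z\cap[-br_k^{-\nu},br_k^{-\nu}]$. The state nearest to $z$ is denoted by $[z]_v$.

For $k\ge1$ and $x\in r_k\mathbb Z^d$, let $Y_k(x)$ be a measurement of $h(x)$ with error $\mathcal N(0,r_k^{2\nu}I_m)$. Data are reused across levels. If $k\ge2$ and $x\in r_{k-1}\mathbb Z^d$, then $Y_k(x)$ is the precision-weighted average of $Y_{k-1}(x)$ and a fresh measurement of precision $r_k^{-2\nu}-r_{k-1}^{-2\nu}$. A fresh level-$k$ measurement is produced from at most $\kappa_k$ evaluations by averaging and adding synthetic noise. We regard all measurements as drawn in advance. The algorithm pays only for those it reads.

Put $M=\lceil2\nu+d\rceil$. The estimate $\hat P_{k,x}$ of $P_x$ is obtained by universal kriging. Each derivative of each output at $x$ is predicted linearly from the values $Y_k(x')$ with $|x'-x|_\infty\le\sqrt b\,r_k$. The weights minimize the mean squared error among those that are exact on polynomials of degree at most $M$. We set $\hat P_{0,x}=0$.

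### 3.2. Multiscale quantile functions

For each cell $v$, independently, draw $\zeta_v^{(1)},\dots,\zeta_v^{(L)}$ i.i.d. from the Gaussian law of the error $P_{x_v}-\hat P_{k(v),x_v}$. This requires no evaluation of $h$.

**Definition 1 (Multiscale quantile bounds).** Let $v$ be a level-$k$ cell with state $z$. For $x\in v$, let $l_{v,x}(z)$ be the $\lceil\alpha L\rceil$-th smallest of the numbers $G(x,(z+\zeta_v^{(j)})(x))$. The *lower bound* of the cell is $l_v(z)=\max_{x\in v}l_{v,x}(z)$. For $\tau\in\mathbb R$ define, from level $K$ upward,

$$
\psi_v(y,\tau)=
\begin{cases}
\mathbb I\{G(x_v,y(x_v))\ge\tau\}, & k=K,\\[2pt]
\min\Big\{1,\ \sum_{w\text{ child of }v}V_w([y]_w,\tau)\Big\}, & k<K,
\end{cases} \tag{2}
$$

$$
U_v(z,\tau)=\frac1L\sum_{j=1}^L\psi_v\big(z+\zeta_v^{(j)},\tau\big),\qquad
V_v(z,\tau)=
\begin{cases}
1,&\tau\le l_v(z),\\
[U_v(z,\tau)-\lambda\kappa_k]^+,&\tau>l_v(z).
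\end{cases} \tag{3}
$$

The *upper bound* of the cell is $u_v(z)=\sup\{\tau:V_v(z,\tau)>0\}$, with $\sup\emptyset=-\infty$.

One can read $V_v$ as an optimistic estimate of the probability of reaching the value $\tau$ inside $v$, minus a charge for the evaluations required. Then $u_v$ is the highest target worth pursuing in $v$. When $k=K$ and $\sigma=0$, it is the empirical $(1-\lambda)$-quantile of the predicted $f(x_v)$, as in CUQB. At coarser levels it also accounts for the benefit of choosing the point after seeing more data.

By induction, $V_v(z,\cdot)$ is a nonincreasing left-continuous step function that jumps only at sampled values of $G$. Hence (2)–(3) define a finite table, and

$$
V_v(z,\tau)>0\iff\tau\le u_v(z). \tag{4}
$$

### 3.3. The MUQB learning algorithm

**Algorithm 1 (MUQB).**

1. Compute the table in Definition 1. Activate all level-$0$ cells, with state $z_v=0$.
2. For $k=0,\dots,K$:
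   - (a) For each active level-$k$ cell $v$, record a pair $(x,l_v(z_v))$, where $x\in v$ attains $l_v(z_v)$.
   - (b) If $\lambda\kappa_k\ge1$, go to step 3.
   - (c) *Open* the $W_k=\lceil W/(\lambda\kappa_k)\rceil$ active level-$k$ cells with the largest $u_v(z_v)$, or all of them if there are fewer.
   - (d) If $k<K$, obtain $\hat P_{k+1,x_v}$ for each opened $v$, and activate each child $w$ with state $z_w=[\hat P_{k+1,x_v}]_w$.
   - (e) If $k=K$, evaluate $h(x_v)$ for each opened $v$ and record $(x_v,f(x_v))$.
3. Return the recorded pair $(\hat x,\hat q)$ with the largest second entry.

Ties are broken by a fixed order. Step 2(e) is reached only when $\sigma=0$. For the analysis, we use the formula in step 2(d) to define $z_w$ for every cell of positive level, active or not.

## 4. Theoretical Analysis of MUQB

We first show that the table describes the true GP accurately, even given the data of a competing policy. We then show that no policy with budget $T$ is likely to exceed the upper bounds, and that MUQB attains the upper bound of every cell it discards.

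### 4.1. Performance metrics

With noise and a discontinuous $G$, a policy may not know the value of its own design. In the spirit of the recommendation rule of [3], we therefore let policies report a lower bound.

**Definition 2 (Guaranteed value).** Along with $x^\pi$, a policy reports $q^\pi\in[-\infty,\infty)$. Its *error probability* is $\beta_\pi=\Pr\{f(x^\pi)<q^\pi\}$.

We run MUQB and $\pi$ on the same $h$, with independent noise and internal randomness. Probabilities are over all of these.

### 4.2. Required assumptions

**Assumption 1.** The outputs of $h$ are independent centered stationary GPs. With $s=2\nu+d$, each has a covariance $(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where, for positive constants $c,C$,

$$
c(1+|\omega|)^{-s}\le S(\omega)\le C(1+|\omega|)^{-s},\qquad |\nabla S(\omega)|\le C(1+|\omega|)^{-s-1}.
$$

This covers Matérn kernels of any smoothness, with separate length scales for each input and output. A known prior mean can be absorbed into the $g_i$.

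**Assumption 2.** The set $\mathcal X$ is finite and the $g_i$ are Borel measurable.

Finiteness is also assumed in [3], and Corollary 2 removes it for Lipschitz models. We assume neither continuity nor feasibility.

**Assumption 3.** The function $h$ can be evaluated at all points within $\ell_\infty$ distance $b^{-1/2}$ of $\mathcal X$.

MUQB uses no other points. Its competitors may evaluate anywhere.

From here on, $c$ and $C$ denote positive constants that depend only on the prior, including $d$, $m$ and $\nu$. We choose $A_0$ small, then $A_1$ large, then $A_2$ large, all depending only on the prior. Constants $C'$ may depend on $A_1$ but not on $A_2$. The definition of $K$ gives

$$
K+1\le C'\log N,\qquad b^K\le(bN)^{C'}. \tag{5}
$$

Taking $A_2$ large makes $K+1$ smaller than any prescribed positive power of $b$. We call a quantity *negligible* if it is at most $\exp(-b^c)$. For large $A_2$, a negligible quantity stays negligible when multiplied by $(bN)^{C'}$, and it is smaller than $\varepsilon\lambda$.

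### 4.3. Comparison with an arbitrary policy

Let $\mathcal F_k$ be generated by all measurements of levels $1,\dots,k$, on the entire lattices, with $\mathcal F_0$ trivial. For a random polynomial $\xi$, write $\|\xi\|_{k,x}=(\mathbb E|\xi|_{k,x}^2)^{1/2}$. For a level-$k$ cell $v$, let $\xi_v=\hat P_{k+1,x_v}$ if $k<K$ and $\xi_v=P_{x_v}$ if $k=K$. The first lemma contains everything we need from the kernel.

**Lemma 1.** *Let $0\le k\le K$ and $x\in\mathbb R^d$.*

- *(a) In $(k,x)$-coordinates, the covariances of $P_x-\hat P_{k,x}$ and of $P_x-\mathbb E[P_x\mid\mathcal F_k]$ lie between $cI$ and $CI$.*
- *(b) $\|\hat P_{k,x}-\mathbb E[P_x\mid\mathcal F_k]\|_{k,x}\le\eta$.*
- *(c) $\|\hat P_{k+1,x}-P_x\|_{k,x}\le\eta$, and $\|P_{x'}-P_x\|_{k,x}\le\eta$ whenever $|x'-x|_\infty\le r_{k+1}$.*
- *(d) Stack the $v$-coordinates of $P_{x_v}$ over all level-$k$ cells. Given $\mathcal F_k$, this vector has covariance at most $b^CI$. The same holds with $\xi_v$ in place of $P_{x_v}$.*

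Now fix a policy $\pi$ with budget $T$. Let $\mathcal H_t$ be generated by its internal randomness and its first $t$ observations, so that $x_{t+1}$ is $\mathcal H_t$-measurable. The policy need not respect our cells, so we charge it according to what it learns.

**Definition 3 (Probed cells).** For a level-$k$ cell $v$, let $\iota_v(t)$ be the decrease in the trace of the conditional covariance of $P_{x_v}$, in $v$-coordinates, when observations at $x_1,\dots,x_t$ are added to $\mathcal F_k$. Let $t_v$ be the largest $t\le T$ such that $\iota_w(t)\le\eta^2$ for $w=v$ and for all descendants $w$ of $v$. The cell $v$ is *probed* if $t_v<T$.

The number $\iota_v(t)$ is nondecreasing in $t$ and depends only on $x_1,\dots,x_t$. Thus $t_v$ is a stopping time, and $t_w\ge t_v$ for every child $w$ of $v$. Let $\mathcal G_v$ be the $\sigma$-field of the filtration $(\mathcal F_k\vee\mathcal H_t)_t$ at time $t_v$.

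**Lemma 2.** *Every policy with budget $T$ satisfies $\sum_{v\text{ probed}}\kappa_{k(v)}\le b^CT$.*

Until a cell is probed, the table remains accurate there in relative terms. Relative accuracy is essential because the events of interest may be rare.

**Lemma 3.** *Except with negligible probability, the samples $\zeta_v^{(j)}$ have the following property. For every policy and every cell $v$ there is an event $B_v\in\mathcal G_v$ of negligible probability outside which, for all $\tau\in\mathbb R$ and $x\in v$,*

$$
\big|\mathbb E[\psi_v(\xi_v,\tau)\mid\mathcal G_v]-U_v(z_v,\tau)\big|\le\varepsilon U_v(z_v,\tau)+3\varepsilon\lambda, \tag{6}
$$

$$
\Pr\{f(x)<l_{v,x}(z_v)\mid\mathcal G_v\}\le2\alpha,\qquad \Pr\{f(x)\le l_{v,x}(z_v)\mid\mathcal G_v\}\ge\alpha/2. \tag{7}
$$

We fix such samples in the next two lemmas. Applied to the policy that makes no evaluations, Lemma 3 gives (6) and (7) with $\mathcal F_{k(v)}$ in place of $\mathcal G_v$.

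Follow the cells containing $x^\pi$ from level $0$ down to the first unprobed one, which we call the *frontier*. If all are probed, continue to level $K$. The cells visited form the *chain* of $\pi$. Put $\bar q=l_w(z_w)$ if there is a frontier $w$, and $\bar q=f(x^\pi)$ otherwise.

**Lemma 4.** *With probability at least $1-\delta/2-2\beta_\pi/\alpha$, we have $q^\pi\le\bar q\le u_v(z_v)$ for every cell $v$ in the chain of $\pi$.*

The number $u_v$ need not bound $\max_{x\in v}f(x)$. It bounds only what a policy with budget $T$ is likely to find in $v$. This makes the following converse possible.

**Lemma 5.** *Except with negligible probability, $\hat q\ge u_v(z_v)$ for every cell $v$ that MUQB activates but does not open.*

Combining the last two lemmas gives the main result. We count each real arithmetic operation, Gaussian draw, and evaluation of a $g_i$ or of a kernel derivative as one operation.

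**Theorem 1.** *Under Assumptions 1–3 there is a constant $A$, depending only on the prior, such that the following holds for all $g_0,\dots,g_n$, $\mathcal X$, $\sigma$, $T$ and $\delta$.*

1. *MUQB uses at most $(T/\delta)(\log N)^A$ evaluations of $h$, in at most $A\log N$ batches, and at most $(n+1)N^A$ operations.*
2. *Its guaranteed value is valid: $\Pr\{f(\hat x)<\hat q\}\le\delta$.*
3. *For every policy $\pi$ with budget $T$,*

$$
\Pr\{\hat q\ge q^\pi\}\ \ge\ 1-\delta-\frac{A\beta_\pi\log N}{\delta}.
$$

The overhead in evaluations does not depend on the white box or on the number of constraints.

### 4.4. Consequences for regret

Without noise, one extra evaluation lets any policy report $q^\pi=f(x^\pi)$, so that $\beta_\pi=0$. Parts 2 and 3 of Theorem 1 then give the following at once.

**Corollary 1.** *Let $\sigma=0$ and run MUQB with reference budget $T+1$. For every policy $\pi$ with budget $T$,*

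$$
\Pr\{f(\hat x)\ge f(x^\pi)\}\ge1-2\delta .
$$

*In particular, for every nondecreasing utility $\varphi$ with values in $[0,1]$, the expectation $\mathbb E\varphi(f(\hat x))$ is at least the Bayes-optimal value for budget $T$, minus $2\delta$.*

On this event, $\hat x$ is feasible whenever $x^\pi$ is, and its simple regret is no larger. For Lipschitz models we can also handle noise and continuous domains without asking the competitor for a guaranteed value.

**Corollary 2.** *Let Assumptions 1 and 3 hold with $\mathcal X=[0,1]^d$, and let each $g_i$ be $1$-Lipschitz in $(x,y)$. Fix $e_0\ge0$ and $e_1\in(0,1)$, and put $\rho=e_1+\sigma/\sqrt T$. Let $N_0=\max\{9,T,1/\delta,1/e_1,1/\sigma\}$, omitting the last entry if $\sigma=0$. A run of MUQB on a grid, using $(T/\delta)\operatorname{polylog}(N_0)$ evaluations and $(n+1)\operatorname{poly}(N_0)$ operations, has the following property.*

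*For every policy $\pi$ with budget $T$, with probability at least $1-4\delta$: if $x^\pi$ violates no constraint by more than $e_0$, then $\hat x$ violates none by more than $e_0+\rho$, and*

$$
g_0(\hat x,h(\hat x))\ge g_0(x^\pi,h(x^\pi))-\rho .
$$

No constraint qualification is needed, so equality constraints may be entered as pairs of inequalities. Continuous domains and equality constraints are both listed as open directions in [3].

### 4.5. Hardness for arbitrary kernels

The assumption on the prior cannot simply be dropped.

**Proposition 2.** *Assume the randomized exponential time hypothesis. Let $m=1$ and $\sigma=0$, and let the prior be given by an arbitrary covariance matrix on $\mathcal X$, with evaluations restricted to $\mathcal X$. No polynomial-time algorithm with $T\operatorname{polylog}(T|\mathcal X|)$ evaluations achieves $\Pr\{f(\hat x)\ge f(x^\pi)\}\ge1/2$ for all instances and all policies $\pi$ with budget $T$.*

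## 5. Conclusions

For Matérn-type priors in fixed dimension, a single polynomial-time algorithm exploits any white box as well as the Bayes-optimal policy, up to a polylogarithmic factor in evaluations. Quantile bounds suffice for this once they are computed for regions and account for the cost of searching them. Quantile bounds at single points do not.

Three directions remain open. First, the exponents grow with the dimensions, and a practical version would need much smaller parameters and a learned substitute for the table. Second, with noise and a white box that is not Lipschitz, we compare guaranteed values only. We have not matched policies that gamble on a design whose quality they cannot vouch for. Third, MUQB controls the final design. Unlike CUQB, it does not bound cumulative regret or declare infeasibility, and it evaluates slightly outside $\mathcal X$.

## Appendix A. Proof for Section 2

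### A.1. Proof of Proposition 1

Let $\mathcal X=\mathcal X_1\cup\mathcal X_2$, with $\mathcal X_1=H^{-19}\mathbb Z\cap[0,1]$ and $\mathcal X_2=\{2+j/H:1\le j\le2H\}$. Write $D(y)=\operatorname{dist}(y,H^{-1}\mathbb Z)$ and set

$$
g_0(x,y)=\mathbb I\{D(y)\le H^{-9}\}\ \text{ on }\mathcal X_1,\qquad g_0(x,y)=\tfrac12+\tfrac32\,\mathbb I\{D(y)\le H^{-3}\}\ \text{ on }\mathcal X_2 .
$$

The sum of a unimodal density over a translate of $H^{-1}\mathbb Z$ differs from $H$ by at most the maximum of the density. So if $Z$ is Gaussian with standard deviation $\varsigma$ and $t\le1/(2H)$, then

$$
\big|\Pr\{D(Z)\le t\}-2tH\big|\le t/\varsigma. \tag{A.1}
$$

In particular, the probability that some point of $\mathcal X_2$ has value $2$ is $O(1/H)$.

With probability $1-O(1/H)$, we have $|h(1)-h(0)|>1/H$ and all increments between neighbors in $\mathcal X_1$ are at most $H^{-9}$. A point of $H^{-1}\mathbb Z$ then lies between $h(0)$ and $h(1)$. Bisection finds two neighbors whose values straddle it, and both have objective value $1$. This proves part 1.

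For part 2, let $E$ be the event that some point of $\mathcal X_1$ within $H^{-12}$ of the initial design has value $1$. Except with exponentially small probability, $h$ at each such point is within $H^{-11/2}$ of its value at the nearby initial point. By (A.1), $\Pr(E)=O(H^{-7/2})$. By Doob's inequality, with probability $1-O(1/H)$ the posterior probability of $E$ stays below $H^{-2}$ at all times. Assume that it does, that $E$ fails, and that no point has value $2$.

Suppose all iterations so far have chosen points of $\mathcal X_2$. By the Markov property of this GP, a point at distance at least $r$ from all data has posterior variance at least $\tanh r$. Then (A.1) and the preceding paragraph give two facts:

- Every point of $\mathcal X_1$ has value $1$ with posterior probability less than $H^{-2}$, and value $0$ otherwise.
- Every unevaluated point of $\mathcal X_2$ has value $2$ with posterior probability at least $H^{-2}$, and value $1/2$ otherwise.

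A point of the second kind exists before each of the first $H$ iterations. All its quantiles, and its expected improvement, strictly exceed those of every point of $\mathcal X_1$. The next evaluation is therefore in $\mathcal X_2$ too, and induction completes the proof. $\square$

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 1

The outputs are independent, so we take $m=1$. Precision-weighted averages are sufficient statistics, so conditioning $h$ on $\mathcal F_k$ is the same as conditioning it on $Y_k$.

For (a), (b) and (d), rescale $h(x)$ to $r_k^{-\nu}h(r_kx)$. Coordinates become ordinary derivatives, and the data become $Y(\ell)=h(\ell)+\epsilon_\ell$ for $\ell\in\mathbb Z^d$, with independent standard normal errors. The new spectral density is $r_k^{-s}S(\omega/r_k)$. We call it $S$ again. Uniformly in $k$,

$$
c(1+|\omega|)^{-s}\le S(\omega)\le C|\omega|^{-s},\qquad|\nabla S(\omega)|\le C|\omega|^{-s-1}. \tag{B.1}
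$$

Let $\mathbb T=[-\pi,\pi]^d$. We use repeatedly that $M\ge s$ and $2p-s<-d$. When $k=0$ there are no data, so (b) and the upper bound in (a) are immediate.

**Upper bound in (a).** Translate so that $x\in[0,1)^d$, and fix $|\gamma|\le p$. Tensor Lagrange interpolation on $\{0,\dots,M\}^d$ gives bounded weights $a^0_\ell$ for $\partial^\gamma h(x)$ that are exact on polynomials of degree at most $M$. Put

$$
F(\omega)=(i\omega)^\gamma e^{i\omega\cdot x},\qquad F_0(\omega)=\sum_\ell a^0_\ell e^{i\omega\cdot\ell}.
$$

On $\mathbb T$, exactness gives $|F-F_0|\le C|\omega|^{M+1}$ and $|\nabla(F-F_0)|\le C|\omega|^M$. Outside $\mathbb T$, both are at most $C|\omega|^p$. The error variance of this predictor is

$$
(2\pi)^{-d}\int|F-F_0|^2S+\sum_\ell(a^0_\ell)^2\le C.
$$

Universal kriging and the conditional mean do at least as well.

**Lower bound in (a).** Let $X=\sum_\gamma t_\gamma\partial^\gamma h(x)$ with $\sum t_\gamma^2=1$. Choose a smooth $\varphi$, supported in the unit ball around $x$, with $\partial^\gamma\varphi(x)=t_\gamma$ and with derivatives bounded independently of $t$ and $x$. By (B.1), its reproducing kernel norm is at most $C$. Hence some $Z$ in the Gaussian span of $h$ has $\operatorname{Var}Z\le C$ and $\operatorname{Cov}(Z,h(\cdot))=\varphi$.

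The variable $Z'=Z-\sum_\ell\varphi(\ell)\epsilon_\ell$ is independent of $Y$, has variance at most $C$, and satisfies $\operatorname{Cov}(Z',X)=1$. By Cauchy–Schwarz, $\operatorname{Var}(X\mid Y)\ge c$. The kriging error covariance is no smaller. For $k=0$, use $Z$ itself.

**Part (b).** Let $\phi(\theta)=1+\sum_{j\in\mathbb Z^d}S(\theta+2\pi j)$. The map $Y(\ell)\mapsto e^{i\theta\cdot\ell}$ is an isometry for the norm $\|Q\|_\phi^2=(2\pi)^{-d}\int_{\mathbb T}|Q|^2\phi$. Computing covariances with each $Y(\ell)$ shows that $\mathbb E[\partial^\gamma h(x)\mid Y]$ corresponds to $F_0+B/\phi$, where

$$
B(\theta)=\sum_j\big((F-F_0)S\big)(\theta+2\pi j)-F_0(\theta).
$$

By (B.1) and the bounds on $F-F_0$, the periodic function $B$ and its gradient are bounded by $C$.

Let $D(\theta)=(\sum_{j=1}^d\sin^2(\theta_j/2))^M$. This trigonometric polynomial is comparable to $|\theta|^{2M}$ on $\mathbb T$, so $D^2\phi\le C$. For small $t>0$, let $\chi$ be the radial piecewise linear cutoff on $\mathbb T$ that equals $0$ for $|\theta|\le t$ and $1$ for $|\theta|\ge2t$. Since $\phi\ge1$, (B.1) shows that the periodic function $\chi B/(\phi D)$ has Lipschitz constant at most $Ct^{-C_1}$ for some constant $C_1$.

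Let $Q$ be its Fejér mean of order $R=\lfloor\sqrt b/2\rfloor$. Then $Q$ has real coefficients and uniform error at most $Ct^{-C_1}R^{-1/2}$. Therefore

$$
\|B/\phi-DQ\|_\phi\le\|(1-\chi)B/\phi\|_\phi+Ct^{-C_1}R^{-1/2}\le Ct^{d/2}+Ct^{-C_1}R^{-1/2}.
$$

Taking $t=R^{-1/(4C_1)}$ makes this at most $Cb^{-c}$.

The predictor corresponding to $F_0+DQ$ uses only the kriging window. It is exact on polynomials of degree at most $M$, because $D$ vanishes to order $2M>M$ at zero. By Pythagoras, universal kriging is the predictor closest to the conditional mean among those with these two properties. This proves (b) for small $A_0$ and large $A_2$.

**Part (d).** Consider points $x_v$ with at most $b^C$ in any unit cube. Let $\mu_v$ be signed measures of total variation at most $b^C$, supported within $\ell_\infty$ distance $\sqrt b$ of $x_v$. Write $\hat\mu_v(\omega)=\int e^{i\omega\cdot y}d\mu_v(y)$. Bound the indicator of $\mathbb T+2\pi j$ by $Ce^{-|\omega-2\pi j|^2/2}$ and apply Schur's test. This gives, for every $j$ and all real $t_v$,

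$$
\int_{\mathbb T+2\pi j}\Big|\sum_vt_v\hat\mu_v\Big|^2\le C\sum_{v,w}|t_vt_w|\iint e^{-|y-y'|^2/2}\,d|\mu_v|(y)\,d|\mu_w|(y')\le b^C\sum_vt_v^2. \tag{B.2}
$$

Let $R_v=\partial^\gamma h(x_v)-\sum_\ell a_{v,\ell}Y(\ell)$ be the kriging errors. By (a), $\sum_\ell a_{v,\ell}^2\le\operatorname{Var}R_v\le C$. The variance of $\sum_vt_vR_v$ has three parts.

- The noise contributes at most $b^C\sum t_v^2$, because each window meets at most $b^C$ others.
- Frequencies in $\mathbb T+2\pi j$, $j\ne0$, contribute at most $b^C|j|^{2p-s}\sum t_v^2$. This follows from (B.2) for the measures $\delta_{x_v}$ and $\sum_\ell a_{v,\ell}\delta_\ell$, and it is summable in $j$.
- For frequencies in $\mathbb T$, use exactness and Taylor's formula with integral remainder. They express $\partial^\gamma\varphi(x_v)-\sum_\ell a_{v,\ell}\varphi(\ell)$ as $\sum_{|\gamma'|=M+1}\int\partial^{\gamma'}\varphi\,d\mu_{v,\gamma'}$, with measures as in (B.2). Since $|\omega|^{2M+2}S(\omega)\le C$ on $\mathbb T$, this part is at most $b^C\sum t_v^2$.

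When $k=0$ the weights vanish and $S$ is bounded, so (B.2) handles $j=0$ directly.

Thus the stacked errors $P_{x_v}-\hat P_{k,x_v}$ have covariance at most $b^CI$. Since $\hat P_{k,x_v}$ is $\mathcal F_k$-measurable, the first claim follows. The same argument bounds the stacked errors $P_{x_v}-\hat P_{k+1,x_v}$ in level-$(k+1)$ coordinates. Passing to level-$k$ coordinates is a contraction, which gives the second claim.

**Part (c).** Return to the original units. The first bound follows from (a) at level $k+1$, whose proof applies at every level, and from $|z|_{k,x}\le b^{p-\nu}|z|_{k+1,x}$.

For the second, put $t=r_{k+1}$. By Taylor's formula, the Fourier multiplier of $\partial^\gamma(P_x-P_{x'})(x)$ is at most $C|\omega|^{|\gamma|}(t|\omega|)^{p-|\gamma|}\min\{1,t|\omega|\}$ in modulus. Integrate its square against $S$, splitting at $|\omega|=1/t$ and using $p<\nu\le p+1$. The variance is at most $Ct^{2\nu-2|\gamma|}\log(e/t)$. Hence

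$$
\|P_{x'}-P_x\|_{k,x}^2\le Cb^{-2(\nu-p)}(K+1)\log b\le\eta^2,
$$

provided that $A_0<\nu-p$ and $A_2$ is large. $\square$

### B.2. Proof of Lemma 2

Fix $k$ and the points $x_1,\dots,x_T$, and condition on $\mathcal F_k$. Let $\Gamma$ be the covariance of $(h(x_t))_{t\le T}$. Let $Q$ be the cross-covariance of the stacked coordinates of the $P_{x_v}$ with this vector. Lemma 1(d) and Cauchy–Schwarz give $Q^\top Q\preceq b^C\Gamma$, and Lemma 1(a) gives $\operatorname{tr}\Gamma\le CTr_k^{2\nu}$. With $+$ denoting the pseudoinverse,

$$
\sum_{k(v)=k}\iota_v(T)=\operatorname{tr}\big(Q(\Gamma+\sigma^2I)^+Q^\top\big)\le b^C\min\Big\{mT,\frac{\operatorname{tr}\Gamma}{\sigma^2}\Big\}\le\frac{b^{C}T}{\kappa_k}.
$$

So the level-$k$ cells with $\iota_v(T)>\eta^2$ have total cost at most $b^CT/\eta^2$. Every probed cell is such a cell, at some level, or an ancestor of one. Costs are nondecreasing in the level, so the total over probed cells is at most $(K+1)^2b^CT/\eta^2$. The extra factors are absorbed into $b^C$. $\square$

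### B.3. Proof of Lemma 3

**Sampling error.** Let $\zeta_v$ have the law of $\zeta_v^{(1)}$. By (5), the total number of cells, states and sampled values is at most $(bN)^{C'}$. If $k(v)<K$, then $\psi_v$ depends only on the samples of strict descendants of $v$. Given those samples, $\psi_v(\cdot,\tau)$ runs through at most $(bN)^{C'}$ functions as $\tau$ varies.

Apply Hoeffding's inequality to these functions, and the Dvoretzky–Kiefer–Wolfowitz inequality to the distribution function of each $G(x,(z+\zeta_v)(x))$. Each deviation larger than $\varepsilon\lambda$ has probability at most $2e^{-2b}$. So, except with negligible probability, all these empirical distribution functions are uniformly accurate to $\varepsilon\lambda$, and

$$
|U_v(z,\tau)-\mathbb E\psi_v(z+\zeta_v,\tau)|\le\varepsilon\lambda\quad\text{for all }v,z,\tau. \tag{B.3}
$$

**The conditional law.** Fix a level-$k$ cell $v$. Let $\xi$ be $\xi_v$ or one of the $P_x$, $x\in v$. By Lemma 1(c), $\|\xi-P_{x_v}\|_v\le\eta$. Adaptive selection and stopping do not change the likelihood. Hence, given $\mathcal G_v$, the vector $\xi$ is Gaussian, with the mean and covariance obtained by treating $x_1,\dots,x_{t_v}$ as fixed.

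For such a fixed design, the residual of $\xi$ differs from $P_{x_v}-\hat P_{k,x_v}$ by at most $3\eta$ in $\|\cdot\|_v$. One $\eta$ comes from replacing $\xi$ by $P_{x_v}$, one from $\iota_v(t_v)\le\eta^2$, and one from Lemma 1(b). The conditional covariance is therefore within $C\eta$ of $\operatorname{Cov}\zeta_v$.

For the mean, consider the martingale $\mathbb E[\xi\mid\mathcal F_k\vee\mathcal H_t]$ stopped at $t_v$. Its increments are conditionally Gaussian, and the traces of their conditional covariances sum to at most $(2\eta)^2$. The exponential martingale bound gives

$$
|\mathbb E[\xi\mid\mathcal G_v]-\mathbb E[\xi\mid\mathcal F_k]|_v\le\eta^{1/2}/3
$$

except with negligible probability.

If $k=0$, then $\mathbb E[\xi\mid\mathcal F_0]=0=z_v$. Otherwise let $x'$ be the anchor of the parent, so that $|x'-x_v|_\infty\le r_{k+1}$. By Taylor's formula for polynomials, the norms $|\cdot|_{k,x'}$ and $|\cdot|_v$ agree up to a constant factor. Lemma 1(b) and (c) then show that the centered Gaussian vector $\hat P_{k,x'}-\mathbb E[\xi\mid\mathcal F_k]$ has $\|\cdot\|_v$-norm at most $C\eta$. Also $\|\hat P_{k,x'}\|_v\le Cr_k^{-\nu}$. So, except with negligible probability, $\hat P_{k,x'}$ lies in the range covered by the states, and rounding moves it by at most $C\eta$.

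Let $B_v\in\mathcal G_v$ be the event that $|\mathbb E[\xi\mid\mathcal G_v]-z_v|_v>\eta^{1/2}$ for one of the at most $N+1$ choices of $\xi$. The bounds above show that $B_v$ has negligible probability.

**Comparison of densities.** Outside $B_v$, compare the conditional law of $\xi$ with the law of $z_v+\zeta_v$. By Lemma 1(a), their covariances lie between $cI$ and $CI$. On the ball $|y-z_v|_v\le\eta^{-1/10}$, their log-densities differ by at most $C\eta^{2/5}\le\varepsilon/2$. Both laws give negligible mass to the complement. Thus, for every Borel $\psi$ with values in $[0,1]$,

$$
\big|\mathbb E[\psi(\xi)\mid\mathcal G_v]-\mathbb E_\zeta\psi(z_v+\zeta_v)\big|\le\varepsilon\,\mathbb E_\zeta\psi(z_v+\zeta_v)+\varepsilon\lambda. \tag{B.4}
$$

Taking $\xi=\xi_v$ and using (B.3) gives (6).

For (7), take $\xi=P_x$ and note that $f(x)=G(x,P_x(x))$. The fraction of sampled values strictly below $l_{v,x}$ is at most $\alpha$, and the fraction at or below it is at least $\alpha$. Since $\lambda\le\alpha$ and $\varepsilon$ is small, the sampling bound and (B.4) give (7). $\square$

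### B.4. Proof of Lemma 4

**The inequality $\bar q\le u_v$.** For each cell define

$$
\Pi_v=\sum_w\big(4\lambda\kappa_{k(w)}\,\mathbb I\{w\text{ probed}\}+\mathbb I(B_w)\big),
$$

where the sum runs over $v$ and its descendants. Fix $\tau\in\mathbb R$, and let $E_v$ be the event that $v$ is in the chain and $\bar q\ge\tau$. Put $\Lambda_k=(1+\varepsilon)^{K+1-k}\le2$. We prove by backward induction on $k=k(v)$ that

$$
\mathbb E[\mathbb I(E_v)-\Pi_v\mid\mathcal G_v]\le\Lambda_kV_v(z_v,\tau). \tag{B.5}
$$

We split into $\mathcal G_v$-measurable cases. On $B_v$ the left side is nonpositive. If $\tau\le l_v(z_v)$, the right side is at least $1$. If $\tau>l_v(z_v)$ and $v$ is unprobed, then $E_v$ cannot occur, since $v$ would be the frontier and $\bar q=l_v(z_v)$.

In the remaining case, $v$ is probed, $B_v$ fails and $\tau>l_v(z_v)$. Suppose first that $k<K$. Then

$$
\mathbb I(E_v)-\Pi_v=-4\lambda\kappa_k+\sum_{w\text{ child of }v}\big(\mathbb I(E_w)-\Pi_w\big).
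$$

The sum is at most $1$ because the $E_w$ are disjoint. For each child, $\mathcal G_v\vee\mathcal F_{k+1}\subset\mathcal G_w$, and $z_w=[\xi_v]_w$ is $\mathcal F_{k+1}$-measurable. The induction hypothesis and (2) therefore give

$$
\mathbb E[\mathbb I(E_v)-\Pi_v\mid\mathcal G_v\vee\mathcal F_{k+1}]\le-4\lambda\kappa_k+\Lambda_{k+1}\psi_v(\xi_v,\tau).
$$

If $k=K$, the same right side bounds $\mathbb I(E_v)-\Pi_v$ pointwise, because $E_v$ implies $f(x_v)\ge\tau$. In both cases, (6) bounds the left side of (B.5) by

$$
\Lambda_kU_v(z_v,\tau)+6\varepsilon\lambda-4\lambda\kappa_k\le\Lambda_k\big(U_v(z_v,\tau)-\lambda\kappa_k\big).
$$

This proves (B.5).

The variable $u_v(z_v)$ is $\mathcal G_v$-measurable and takes finitely many values. On the event that it equals $u$, apply (B.5) with $\tau\downarrow u$. The right side vanishes by (4), so

$$
\Pr\{v\text{ is in the chain and }\bar q>u_v(z_v)\}\le\mathbb E\Pi_v .
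$$

Each cell appears in at most $K+1$ of the sums $\Pi_v$. By Lemma 2,

$$
\sum_v\mathbb E\Pi_v\le(K+1)\Big(4\lambda b^CT+\sum_w\Pr(B_w)\Big)\le\delta/4,
$$

once $A_1\ge C+1$ and $A_2$ is large.

**The inequality $q^\pi\le\bar q$.** Let $D_v$ be the event that $v$ is the frontier, $B_v$ fails and $q^\pi>l_v(z_v)$. On this event $t_v=T$, so $D_v\in\mathcal G_v$, and $\mathcal G_v$ determines $x^\pi$ and $q^\pi$ there. By (7),

$$
\Pr\{f(x^\pi)<q^\pi\mid\mathcal G_v\}\ge\alpha/2\quad\text{on }D_v .
$$

Let $D_*$ be the event that there is no frontier and $q^\pi>\bar q$. On $D_*$ we have $f(x^\pi)<q^\pi$ surely. These events are disjoint, so $\Pr(D_*)+\sum_v\Pr(D_v)\le2\beta_\pi/\alpha$. Adding $\sum_v\Pr(B_v)\le\delta/4$ finishes the proof. $\square$

### B.5. Proof of Lemma 5

We use the following inequality of Chen, Dafnis and Paouris [17, Theorem 1(i)]. If $X_1,\dots,X_r$ are jointly Gaussian vectors whose joint covariance is at most $\Theta$ times its block diagonal, then

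$$
\mathbb E\prod_i\varphi_i(X_i)\le\prod_i\big(\mathbb E\varphi_i(X_i)^\Theta\big)^{1/\Theta}
$$

for all nonnegative measurable $\varphi_i$.

Let $\Psi=\sum_i\psi_i(X_i)$ with $0\le\psi_i\le1$. Take $\varphi_i=e^{-\varepsilon\psi_i/\Theta}$ and use $e^{-\varepsilon y}\le1-\varepsilon(1-\varepsilon)y$ on $[0,1]$. This gives $\mathbb Ee^{-\varepsilon\Psi/\Theta}\le\exp(-\varepsilon(1-\varepsilon)\mathbb E\Psi/\Theta)$. By Markov's inequality,

$$
\Pr\{\Psi<(1-\varepsilon)\mathbb E\Psi-\varepsilon W\}\le e^{-\varepsilon^2W/\Theta}. \tag{B.6}
$$

Now fix a level $k$. If $\lambda\kappa_k\ge1$, then $u_v=l_v$ at this level, and step 2(a) proves the claim. Otherwise, let $\tau$ be the largest $u_v(z_v)$ over active unopened cells of level $k$. There is nothing to prove if no such cell exists or if $\tau=-\infty$. Note that $\tau$ is $\mathcal F_k$-measurable.

For $k\le j\le K$, let $O_j$ be the set of opened level-$j$ cells, which is $\mathcal F_j$-measurable and possibly empty. Put

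$$
\Phi_j=\sum_{w\in O_j}U_w(z_w,\tau),\qquad\Psi_j=\sum_{w\in O_j}\psi_w(\xi_w,\tau).
$$

Given $\mathcal F_j$, the $\xi_w$ are jointly Gaussian. Their joint covariance is at most $b^CI$ by Lemma 1(d), and its diagonal blocks are at least $cI$ by Lemma 1(a) and (c). So (B.6) applies conditionally with $\Theta=b^C$, and its right side is negligible for large $A_1$. Combine it with (6) for $\mathcal F_j$ and with $\lambda|O_j|\le2W$. Except with negligible probability, for all $j$,

$$
\Psi_j\ge(1-2\varepsilon)\Phi_j-7\varepsilon W,\qquad\text{and hence}\qquad\min\{W,\Psi_j\}\ge\min\{W,\Phi_j\}-9\varepsilon W. \tag{B.7}
$$

Assume (B.7), and suppose that $\hat q<\tau$. Every active cell $w$ then has $l_w(z_w)<\tau$, so

$$
V_w(z_w,\tau)=[U_w(z_w,\tau)-\lambda\kappa_{k(w)}]^+ .
$$

Suppose some active level-$j$ cell with $V_w(z_w,\tau)>0$ is not opened. Then $\lambda\kappa_j<1$, and MUQB opened $W_j$ cells whose upper bounds are at least $\tau$. By (4), each of them has $U_w(z_w,\tau)>\lambda\kappa_j$, so $\Phi_j\ge W$. In particular, $\Phi_k\ge W$.

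If instead $j>k$ and all such cells are opened, then (2) gives

$$
\Phi_j\ge\sum_{w\text{ active},\,k(w)=j}V_w(z_w,\tau)\ge\Psi_{j-1}.
$$

In either case, $\Phi_j\ge\min\{W,\Psi_{j-1}\}$ for $j>k$. Iterating with (B.7) yields $\Psi_K\ge W(1-9\varepsilon(K+1))>0$. So some level-$K$ cell $w$ was opened and has $f(x_w)\ge\tau$. Step 2(e) recorded this value, which contradicts $\hat q<\tau$. A union bound over $k$ completes the proof. $\square$

### B.6. Proof of Theorem 1

**Part 1.** Opening a level-$k$ cell reads at most $(3\sqrt b)^d$ measurements. Each needs at most $(k+1)\kappa_{k+1}$ evaluations, so the cost is at most $b^C\kappa_k$. Cells are opened only when $\lambda\kappa_k<1$, and then $W_k\le2W/(\lambda\kappa_k)$. The total is at most $2(K+1)b^CW^2T/\delta$, with one batch per level. By (5), the numbers of cells, states, samples and thresholds, and the sizes of the kriging systems, are polynomial in $bN$, and hence in $N$.

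**Part 2.** Fix samples as in Lemma 3. The best pair recorded in step 2(a) at level $k$ is $\mathcal F_k$-measurable. By (7) for $\mathcal F_k$, its reported value exceeds the true value with probability at most $2\alpha$ plus a negligible term. Pairs from step 2(e) are exact. Summing over levels gives $\delta/2$ plus a negligible term, which is at most $\delta$.

**Part 3.** Assume the conclusions of Lemmas 4 and 5. The first cell in the chain of $\pi$ is active, and every child of an opened cell is active. If some cell $v$ in the chain is active but unopened, then

$$
\hat q\ge u_v(z_v)\ge\bar q\ge q^\pi .
$$

Otherwise every cell in the chain is opened. Then $\bar q$ itself is recorded, in step 2(a) if there is a frontier and in step 2(e) if there is none. Again $\hat q\ge q^\pi$. The total failure probability is at most $\delta+8(K+1)\beta_\pi/\delta$, and (5) finishes the proof. $\square$

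### B.7. Proof of Corollary 2

By Kolmogorov's continuity theorem, $h$ is Hölder continuous on $[0,1]^d$ and its Hölder constant has finite mean. So there is a grid of mesh $N_0^{-C}$ such that, with probability at least $1-\delta$, rounding any $x$ to the grid moves $(x,h(x))$ by at most $\rho/4$. Pose problem (1) on this grid with the relaxed constraints $g_i+e_0+\rho\ge0$.

Let $\beta=N_0^{-C_2}$ for a large constant $C_2$. Extend $\pi$ to a policy $\pi'$ that rounds $x^\pi$ to a grid point $x'$ and then averages $T'=\lceil CT\log(1/\beta)\rceil$ further evaluations at $x'$. The average $\bar y$ is within $\rho/4$ of $h(x')$ with probability at least $1-\beta$. The policy reports $g_0(x',\bar y)-\rho/4$ if $g_i(x',\bar y)\ge-e_0-\rho/2$ for all $i\ge1$, and $-\infty$ otherwise. Its error probability in the relaxed problem is at most $\beta$.

Suppose the rounding and the average are both accurate, and $x^\pi$ violates no constraint by more than $e_0$. Then the reported value is at least $g_0(x^\pi,h(x^\pi))-3\rho/4$.

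Run MUQB with reference budget $T+T'$. By Theorem 1, $\hat x$ has relaxed value at least $q^{\pi'}$, except with probability $2\delta+A\beta\log N/\delta$. A finite relaxed value means that $\hat x$ satisfies the relaxed constraints. The total failure probability is at most $3\delta+\beta+A\beta\log N/\delta$, which is at most $4\delta$ for large $C_2$. $\square$

### B.8. Proof of Proposition 2

Manurangsi [18, Theorem 1] proved the following for some constant $c>0$. Under the exponential time hypothesis, no polynomial-time algorithm can distinguish, given $k$ and a graph with $n_0$ vertices, between these cases:

- The graph contains a $k$-clique.
- Every $k$ vertices induce at most $\vartheta\binom k2$ edges, where $\vartheta=n_0^{-1/(\log\log n_0)^c}$.

The same reduction excludes randomized algorithms under the randomized hypothesis. We may assume $k\ge20$.

Let $\mathcal X$ be the edge set, and put $h(\{a,a'\})=\theta_a+\theta_{a'}$ with independent standard normal $\theta_a$. Let $p_0=100/\binom k2$. Call an edge *good* if the fractional part of its value is at most $p_0$, and let $g_0$ be the indicator of this. Given all $\theta$'s except one endpoint, an edge is good with probability between $0.99p_0$ and $1.01p_0$.

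In the first case, evaluating the $k$ edges of a spanning star of the clique plus one further clique edge determines all $\theta_a$ on the clique. The number $Z$ of good clique edges satisfies $\mathbb EZ\ge99$ and $\mathbb EZ^2\le102\,\mathbb EZ$. A policy with budget $T=k$ therefore returns a good edge with probability at least $99/102$. The proposed algorithm would do so with probability above $0.4$.

In the second case, reveal the $\theta_a$ one at a time, whenever the algorithm first evaluates or returns an edge at $a$. At most $k\operatorname{polylog}(n_0)$ vertices are revealed. By averaging over $k$-subsets, they induce at most $\vartheta k^2\operatorname{polylog}(n_0)$ edges. When its second endpoint is revealed, each of these edges is good with conditional probability at most $1.01p_0$. So the algorithm succeeds with probability at most $\vartheta\operatorname{polylog}(n_0)=o(1)$.

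Simulating the algorithm would distinguish the two cases. $\square$
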